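# A SHORT PROOF OF THE RICCATI CRITERION FOR THE MULTIPLIER-PENALTY METHOD IN OPTIMAL CONTROL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT.

Glad showed that a Riccati equation determines the penalty needed to make an extremal with $H_{uu}>0$ a local minimum of Hestenes' augmented functional, for fixed-time problems without control constraints. A short, self-contained proof is given. Sufficiency, for a free or fixed end point, follows from one exact identity and the substitution $S-e^{-\lambda t}I$. Necessity, for a free end point, follows from one integration by parts.

## TABLE OF CONTENTS

1. Introduction
2. Statement of the Problem
3. The Minimum of the Augmented Functional
4. Problems with a Fixed End Point
5. Examples
6. References

## 1. INTRODUCTION.

In the method of Hestenes (1969) and Powell (1969), an equality constraint is removed by adding a multiplier term and a quadratic penalty to the objective. When the constraint is a differential equation $\dot x=f(x,u,t)$, the result is

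$$
\bar J_c(x,u)=\int_0^T\Big\{L(x,u,t)+p^T\big(f(x,u,t)-\dot x\big)+\frac c2\,\big|f(x,u,t)-\dot x\big|^2\Big\}dt+F(x(T)),
$$

where $x$ and $u$ vary independently. The question is for which $c>0$ an extremal of the control problem is a local minimum of $\bar J_c$.

That a large $c$ suffices under second order conditions goes back to Hestenes (1947). The resulting algorithm is analysed by Rupp (1973) and Hager (1990). Glad (1975) found the Riccati equation that decides how large $c$ must be. His proof writes the second variation as a square, makes it coercive by a perturbation theorem for differential equations, and absorbs a Taylor remainder. Further perturbation and comparison arguments handle the dependence on $c$. In a recent account of the scalar variational problem, Hager (2024) follows the same three stages, with an integrating factor in the second.

The proof below replaces these stages by a single pointwise inequality. If $S$ solves the Riccati equation, then $S-e^{-\lambda t}I$ satisfies a strict Riccati inequality for large $\lambda$. Inserted in an exact identity for $\bar J_c$, it gives a nonnegative integrand near the extremal. The unpenalized Riccati equation is just the case $c=\infty$ of this argument. Necessity and the dependence on $c$ then come together from one Jacobi field. No perturbation or comparison theorem and no Gronwall estimate is needed.

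The tools are classical, and the contribution lies in their combination. Verification by a quadratic function and a Riccati inequality is the method of Zeidan (1984) and of Maurer and Pickenhain (1995), and is the closest predecessor of our Theorem 1. An exponential weight is a familiar way of making a differential inequality strict. Theorem 2 adapts the broken extremal proof of Jacobi's condition, see Bliss (1946), and uses the linearization of the Riccati equation, see Reid (1972).

All of Glad's theorems are recovered under his hypotheses. The proof also needs only two derivatives instead of three, and the neighbourhood in which the minimum holds places no restriction on $\dot x$.

## 2. STATEMENT OF THE PROBLEM.

The underlying problem is to minimize $\int_0^TL(x,u,t)\,dt+F(x(T))$ subject to $\dot x=f(x,u,t)$ and $x(0)=a$, with $x(t)\in\mathbb R^n$ and $T$ fixed. Put $H=L+p^Tf$.

Let $\bar x,p$ be continuously differentiable and $\bar u$ continuous. Near $(\bar x,\bar u)$, the functions $L,f,F$ and their derivatives up to order two in $(x,u)$ are assumed to be continuous in all variables. Derivatives written without arguments are evaluated along $(\bar x,\bar u,p)$. We assume throughout that

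$$
\dot{\bar x}=f(\bar x,\bar u,t),\quad \bar x(0)=a,\quad \dot p=-H_x^T,\quad p(T)=F_x^T,\quad H_u=0, \tag{1}
$$

and that $H_{uu}>0$ on $[0,T]$. Only the condition on $p(T)$ is changed in Section 4.

A pair $(x,u)$ is *admissible* if $x$ is continuously differentiable, $x(0)=a$, and $u$ is continuous. It need not satisfy the differential equation. We write $h=x-\bar x$ and $k=u-\bar u$. A *local minimum* is a minimum among admissible pairs with $\sup|h|+\sup|\dot h|+\sup|k|$ small.

For $0<c\le\infty$, with $1/\infty=0$, define

$$
A=f_x-f_uH_{uu}^{-1}H_{ux},\qquad Q=H_{xx}-H_{xu}H_{uu}^{-1}H_{ux},\qquad N_c=f_uH_{uu}^{-1}f_u^T+\frac1cI,
$$

$$
\mathcal R_c[S]=\dot S+Q+A^TS+SA-SN_cS .
$$

The Riccati equation is

$$
\mathcal R_c[S]=0,\qquad S(T)=F_{xx}. \tag{$R_c$}
$$

Its solution is unique, and hence symmetric. Solvability of $(R_\infty)$ on $[0,T]$ is the usual second order sufficient condition, see Bryson and Ho (1969). The functional $\bar J_c$ is considered only for finite $c>0$.

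## 3. THE MINIMUM OF THE AUGMENTED FUNCTIONAL.

Let $(x,u)$ be admissible and put $r=\dot x-f(x,u,t)$. Denote by $\Delta H,\Delta f,\Delta F$ the increments of $H,f,F$ from $(\bar x,\bar u)$ to $(x,u)$, with $p$ held fixed. Then $\dot h=\Delta f+r$, and

$$
\bar J_c(x,u)-\bar J_c(\bar x,\bar u)=\int_0^T\Big\{\Delta H-p^T\dot h+\frac c2|r|^2\Big\}dt+\Delta F .
$$

Let $W(t)$ be symmetric and continuously differentiable. Add the derivative of $p^Th+\frac12h^TWh$ to the integrand and subtract its value at $T$; its value at $0$ is zero. Completing the square in $r$ gives the exact identity

$$
\bar J_c(x,u)-\bar J_c(\bar x,\bar u)=\int_0^T\Big\{G(h,k,t)+\frac c2\Big|r+\frac1cWh\Big|^2\Big\}dt+g(h(T)), \tag{2}
$$

where

$$
G=\Delta H+\dot p^Th+\frac12h^T\dot Wh+h^TW\Delta f-\frac1{2c}|Wh|^2,\qquad
g=\Delta F-p(T)^Th-\frac12h^TW(T)h .
$$

For each $t$, these are functions of finitely many variables. By (1), they vanish together with their gradients at $h=0$, $k=0$. There the Hessian of $g$ is $F_{xx}-W(T)$, and the Hessian of $G$ in $(h,k)$ is

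$$
\begin{pmatrix}\dot W+H_{xx}+f_x^TW+Wf_x-\frac1cW^2&H_{xu}+Wf_u\\ H_{ux}+f_u^TW&H_{uu}\end{pmatrix}.
$$

The Schur complement of $H_{uu}$ in this matrix is $\mathcal R_c[W]$. Both Hessians are therefore positive definite if

$$
\mathcal R_c[W]>0\ \text{ on }[0,T],\qquad W(T)<F_{xx}. \tag{3}
$$

**Theorem 1:** Let $0<c_1\le\infty$, and suppose that $(R_{c_1})$ has a solution on $[0,T]$. Then there are $c_2\in(0,c_1)$ and $\delta,\eta>0$ such that

$$
\bar J_c(x,u)-\bar J_c(\bar x,\bar u)\ \ge\ \eta\int_0^T\big(|h|^2+|\dot h|^2+|k|^2\big)dt \tag{4}
$$

for all $c\ge c_2$ and all admissible pairs with $|h|+|k|\le\delta$ on $[0,T]$. In particular, $\bar J_c$ has a strict local minimum at $(\bar x,\bar u)$ for these $c$.

*Proof.* Let $S$ be the solution, and put $W=S-\rho I$ with $\rho=e^{-\lambda t}$, $\lambda>0$. Then $W(T)<F_{xx}$, and substitution gives

$$
\mathcal R_{c_1}[W]=\rho\,\big(\lambda I-A-A^T+SN_{c_1}+N_{c_1}S-\rho N_{c_1}\big).
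$$

Since $0<\rho\le1$, the terms after $\lambda I$ are bounded independently of $\lambda$. Fix $\lambda$ so large that $\mathcal R_{c_1}[W]>0$ on $[0,T]$. Because

$$
\mathcal R_c[W]=\mathcal R_{c_1}[W]-\Big(\frac1c-\frac1{c_1}\Big)W^2,
$$

(3) holds for some finite $c=c_2<c_1$.

Take $c=c_2$ in (2). By continuity and compactness of $[0,T]$, the Hessians of $G$ and $g$ remain uniformly positive definite for $|h|+|k|\le\delta$, if $\delta$ is small. On this set we thus have $g\ge0$ and $G\ge\mu(|h|^2+|k|^2)$ for some $\mu>0$. On the same set,

$$
\dot h=\Big(r+\frac1cWh\Big)+\Big(\Delta f-\frac1cWh\Big),
$$

and the last term is $O(|h|+|k|)$. Hence (2) gives (4) for $c=c_2$. The left side of (4) is nondecreasing in $c$, so (4) holds for all $c\ge c_2$. ∎

With $c_1$ finite this gives Theorem 3 of Glad (1975), and with $c_1=\infty$ it gives his Theorem 6. His Theorems 1 and 2 state that the second variation is positive and coercive. They follow by applying (4) to $(\varepsilon h,\varepsilon k)$, dividing by $\varepsilon^2$ and letting $\varepsilon\to0$.

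We turn to the converse.

**Theorem 2:** Suppose that $\bar J_{c_1}$ has a local minimum at $(\bar x,\bar u)$, where $0<c_1<\infty$. Then $(R_{c_1})$ has a solution on $(0,T]$, and $(R_c)$ has a solution on $[0,T]$ for every finite $c>c_1$.

*Proof.* For a variation $w=(h,k)$ with $h(0)=0$, put $v=\dot h-f_xh-f_uk$. The second derivative of $\bar J_{c_1}$ at $(\bar x,\bar u)$ is the symmetric bilinear form

$$
B(w,\tilde w)=\int_0^T\Big\{\tilde h^T(H_{xx}h+H_{xu}k)+\tilde k^T(H_{ux}h+H_{uu}k)+c_1\tilde v^Tv\Big\}dt+\tilde h(T)^TF_{xx}h(T).
$$

At a local minimum $B(w,w)\ge0$. By approximation of $(\dot h,k)$ in $L^2$, this also holds when $\dot h$ and $k$ are only piecewise continuous.

Fix a finite $c\ge c_1$, and solve on $[0,T]$ the linear matrix system

$$
\dot X=AX-N_cY,\qquad \dot Y=-QX-A^TY,\qquad X(T)=I,\quad Y(T)=F_{xx}. \tag{5}
$$

Differentiation shows that $S=YX^{-1}$ solves $(R_c)$ on any interval ending at $T$ on which $X$ is invertible. It is therefore enough to show that $X(\tau)z=0$ with $z\ne0$ forces $c=c_1$ and $\tau=0$.

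Here $\tau<T$, since $X(T)=I$. Define $w=(h,k)$ to be zero on $[0,\tau)$, and on $[\tau,T]$ put

$$
h=Xz,\qquad y=Yz,\qquad k=-H_{uu}^{-1}(H_{ux}h+f_u^Ty).
$$

The function $h$ is continuous, because $h(\tau)=0$. Also $y(\tau)\neq0$, because $(h,y)$ is a nonzero solution of a linear system. On $[\tau,T]$, (5) and the definition of $k$ give

$$
v=-\frac yc,\qquad H_{xx}h+H_{xu}k=-\dot y-f_x^Ty,\qquad H_{ux}h+H_{uu}k=-f_u^Ty .
$$

The integrand of $B(w,\tilde w)$ is thus $-\frac d{dt}(y^T\tilde h)+(1-c_1/c)\,y^T\tilde v$ on this interval. Since $y(T)=F_{xx}h(T)$, we obtain

$$
B(w,\tilde w)=y(\tau)^T\tilde h(\tau)+\Big(1-\frac{c_1}c\Big)\int_\tau^Ty^T\tilde v\,dt. \tag{6}
$$

Taking $\tilde w=w$ gives

$$
0\le B(w,w)=-\frac{c-c_1}{c^2}\int_\tau^T|y|^2dt .
$$

Hence $c=c_1$ and $B(w,w)=0$. The Cauchy-Schwarz inequality for the nonnegative form $B$ now gives $B(w,\tilde w)=0$ for every $\tilde w$. With $\tilde h(t)=t\,y(\tau)$ and $\tilde k=0$, equation (6) becomes $\tau|y(\tau)|^2=0$. So $\tau=0$. ∎

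The first assertion is Glad's Theorem 7. The second makes it possible to read off the critical penalty.

**Theorem 3:** Let $c_0\in[0,\infty]$ be the infimum of the finite $c>0$ for which $(R_c)$ has a solution on $[0,T]$.

(a) If $c_0<c<\infty$, then $(R_c)$ has a solution on $[0,T]$, and $\bar J_c$ has a strict local minimum at $(\bar x,\bar u)$.

(b) If $0<c<c_0$, then $\bar J_c$ has no local minimum at $(\bar x,\bar u)$.

(c) If $(R_\infty)$ has a solution on $[0,T]$, then $c_0<\infty$.

*Proof.* In (a), $(R_{c_1})$ is solvable on $[0,T]$ for some $c_1<c$. Theorem 1 gives a strict local minimum for both $c_1$ and $c$, and Theorem 2 then gives the solution of $(R_c)$. By Theorem 2, a local minimum of $\bar J_c$ implies $c_0\le c$. This proves (b), and together with Theorem 1 for $c_1=\infty$ it proves (c). ∎

Parts (a) and (c) contain Glad's Theorems 4 and 5. The corollary to his Theorem 4 adds that, for $c<c_0$, the solution escapes to minus infinity. To see this, note that

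$$
\dot S\ \ge\ \frac1c(S-cA)^T(S-cA)-cA^TA-Q\ \ge\ -CI
$$

for a constant $C$. Thus $S+CtI$ decreases as $t$ decreases. A solution that cannot be continued to $t=0$ is unbounded, so its least eigenvalue tends to $-\infty$.

## 4. PROBLEMS WITH A FIXED END POINT.

Now let the components $x_1(T),\dots,x_q(T)$ be prescribed, and let $\bar x$ have the prescribed values. In (1), the condition on $p(T)$ is retained only for the free components: $p_i(T)=F_{x_i}$ for $i>q$. Let $\Sigma$ be any symmetric matrix with $\Sigma_{ij}=F_{x_ix_j}$ for $i,j>q$. Denote by $(R'_c)$ the equation $\mathcal R_c[S]=0$ with $S(T)=\Sigma$.

**Theorem 1′:** Let $0<c_1\le\infty$, and suppose that $(R'_{c_1})$ has a solution on $[0,T]$. Then the conclusion of Theorem 1 holds among the admissible pairs that satisfy the end conditions. Moreover, $(R'_c)$ has a solution on $[0,T]$ for every finite $c>c_2$.

*Proof.* With $\xi=x-\bar x(T)$, put

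$$
\hat F(x)=F(x)+\big(p(T)^T-F_x\big)\xi+\frac12\,\xi^T(\Sigma-F_{xx})\,\xi .
$$

At $\bar x(T)$ we have $\hat F_x=p(T)^T$ and $\hat F_{xx}=\Sigma$. Theorems 1 and 2 therefore apply to the free end point problem with terminal cost $\hat F$. Since $\hat F=F$ whenever $\xi_1=\dots=\xi_q=0$, the two augmented functionals agree on pairs that satisfy the end conditions. ∎

This gives Glad's Theorems 1′, 2′, 3′, 5′ and 6′, the first two by scaling as before. As in his report, no necessity statement is made for a fixed end point.

## 5. EXAMPLES.

In both examples $n=1$, $f=u$, $F=0$, $a=0$ and $T<\pi/2$. The end point is free, and the extremal is $\bar x=\bar u=p=0$.

**Example 1.** Take $L=\sqrt{u^2+\cos^2x}$, the spherical distance problem used by Bryson and Ho (1969) and Glad (1975). Then $A=0$, $Q=-1$ and $N_c=\omega^2$, where $\omega=\sqrt{1+1/c}$. From (5),

$$
X=\cos\omega(T-t),\qquad S=-\frac1\omega\tan\omega(T-t).
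$$

The solution exists on $[0,T]$ exactly when $\omega T<\pi/2$. This gives Glad's value

$$
c_0=\frac{T^2}{\pi^2/4-T^2}.
$$

By Theorem 3, there is a strict local minimum for $c>c_0$ and no local minimum for $c<c_0$.

**Example 2.** Take $L=\frac12(u^2-x^2)+\sigma x^4$. The Riccati equation and $c_0$ are the same as in Example 1, and

$$
\bar J_c=\frac12\int_0^T\big\{u^2-x^2+c(\dot x-u)^2\big\}dt+\sigma\int_0^Tx^4dt .
$$

The quadratic part is nonnegative for $c>c_0$ by Theorem 3, and hence also for $c=c_0$. At $c=c_0$ it vanishes for $x=\sin\omega t$, $u=\dot x/\omega^2$. Thus $\bar J_{c_0}$ has a local minimum at the origin if and only if $\sigma\ge0$.

The Riccati equation therefore cannot decide the case $c=c_0$, and the interval $(0,T]$ in Theorem 2 cannot be replaced by $[0,T]$.
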